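\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{aspt}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfQ}{\mathbf{Q}}
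\newcommand{\bfR}{\mathbf{R}}

\begin{document}
\title{MALA-within-Gibbs for block-wise log-concave distributions:\\
a short proof of dimension independent convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MALA-within-Gibbs sampler updates a high-dimensional vector one block at a time by Metropolis adjusted Langevin steps. A theorem of Tong, Morzfeld and Marzouk gives it a dimension independent convergence rate for sparse, block-wise log-concave targets. We give a short proof of their inequality, with the same rate, from one estimate on rejected moves and one matrix inequality. The proof needs no bound on the gradient of the log-density. This matters because that bound contradicts block-wise log-concavity, so the original statement holds for want of a target. Our argument covers all targets that meet the remaining hypotheses with a constant comparison matrix, Gaussians included. A two-dimensional example shows that, once the gradient bound is removed, the inequality can fail under every coupling if this matrix varies with the state.
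\end{abstract}

\noindent\textbf{Keywords:} Markov chain Monte Carlo, coupling, high-dimensional distributions

\section{Introduction}
Markov chain Monte Carlo samplers usually need smaller steps as the dimension of the target grows. Partial updating can avoid this loss when each block of variables interacts with only a few others. Tong, Morzfeld and Marzouk \cite{TMM20} studied this effect for the Metropolis adjusted Langevin algorithm (MALA), applied to the blocks in a fixed order. Their main result, Theorem~3.6, states that two copies of this MALA-within-Gibbs sampler can be coupled to contract by a factor $1-(1-\delta)\lambda_H\tau$ per sweep. Here $\tau$ is the step size, and $\lambda_H$ comes from a matrix $\bfH$ that dominates the Hessian of the log-density block by block. The admissible step sizes do not depend on the number of blocks.

We prove this contraction in two steps. First, a block update is an Euler step of the Langevin diffusion minus the move that was rejected, if any. Concavity forces every rejected move to be short, and it follows that this correction is Lipschitz in mean, with a constant of order $\tau^{3/2}$. Second, the expected block distances obey a deterministic linear inequality, in which the order of the updates contributes only a term of order $\tau^2$.

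The hypotheses of \cite{TMM20} call for care. They ask that the gradient of the log-density be both bounded and strongly monotone, which is impossible. The theorem as printed therefore has a two-line proof, which we include, but applies to no target. Our argument dispenses with the gradient bound and takes $\bfH$ to be constant, as it is in the worked examples of \cite{TMM20}. For state-dependent $\bfH$ we obtain only the printed statement, through that contradiction. This is unavoidable: in that case the statement without the gradient bound is false.

Section~\ref{sec:notation} describes the sampler and Section~\ref{sec:theory} states the results. Section~\ref{sec:literature} compares the argument with earlier work, and Section~\ref{sec:example} gives the counterexample. The proofs are in the appendix and rely on no outside results.

\section{Notation and background}
\label{sec:notation}
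\subsection{Notation}
The target has a density proportional to $\pi$, a positive function on $\reals^n$ with continuous second derivatives. A state is split into $m$ blocks, $\bfx=(\bfx_1,\dots,\bfx_m)$, and $\bfv_j=\nabla_{\bfx_j}\log\pi$. Vectors carry the Euclidean norm and matrices the induced norm. The symbol $\preceq$ is the order of symmetric matrices, while $\le$ between vectors or matrices is meant entry by entry.

\subsection{Background: MALA-within-Gibbs}
To update block $j$ of a state $\bfx$, draw a standard Gaussian vector $\xi$ of the size of that block and an independent uniform variable $U$ on $[0,1]$. Put
\[
\bfw=\sqrt{2\tau}\,\xi,\qquad \bfh(\bfx)=\tau\bfv_j(\bfx)+\bfw .
\]
The proposal $\tilde\bfx$ is obtained by adding $\bfh(\bfx)$ to block $j$ of $\bfx$. It is accepted when $U\le\alpha(\bfx)$, where $\alpha=\min\{1,e^{-G}\}$ and
\begin{equation}
\label{eq:G}
G(\bfx)=\log\pi(\bfx)-\log\pi(\tilde\bfx)
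+\frac{\|\bfh(\bfx)+\tau\bfv_j(\tilde\bfx)\|^2-\|\bfw\|^2}{4\tau}.
\end{equation}
The dependence of $\bfh$, $G$ and $\alpha$ on $j$ and $\xi$ is left implicit. A sweep updates blocks $1,\dots,m$ in turn, each with a fresh pair $(\xi,U)$, and $\bfx^k$ denotes the state after $k$ sweeps. Since $e^{-G}$ is the Metropolis--Hastings ratio, each update preserves the target.

\section{Dimension independent acceptance and contraction}
\label{sec:theory}
\subsection{Assumptions and acceptance rate}
The following are Assumptions 3.1, 3.2 and 3.5 of \cite{TMM20}, except that the bound on $\|\bfv_j\|$ is left out of the second.

\begin{aspt}[Sparse conditional structure]
\label{aspt:sparse}
Every block has dimension at most $q$. For every $j$ there is a set $\calI_j\ni j$ of at most $S$ block indices such that $\nabla_{\bfx_i}\bfv_j\equiv\mathbf 0$ for $i\notin\calI_j$.
\end{aspt}

\begin{aspt}[Smoothness]
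\label{aspt:smooth}
For all $i,j$ and all $\bfx,\bfz$,
\[
\|\nabla_{\bfx_i}\bfv_j(\bfx)\|\le H_v,\qquad
\|\nabla_{\bfx_j}\bfv_j(\bfx)-\nabla_{\bfz_j}\bfv_j(\bfz)\|\le H_v\|\bfx-\bfz\|.
\]
\end{aspt}

\begin{aspt}[Block-wise log-concavity]
\label{aspt:concave}
There are symmetric $m\times m$ matrices $\bfH(\bfx)$, with $|H_{j,i}(\bfx)|\le H_v$ and $\lambda_{\max}(\bfH(\bfx))\le-\lambda_H<0$, such that for all $\bfx$
\[
\nabla_{\bfx_j}\bfv_j(\bfx)\preceq H_{j,j}(\bfx)\,\bfI,\qquad
\|\nabla_{\bfx_i}\bfv_j(\bfx)\|\le H_{j,i}(\bfx)\quad(i\ne j).
\]
\end{aspt}

A diagonal entry of a symmetric matrix is at most its largest eigenvalue. Hence
\begin{equation}
\label{eq:diag}
\lambda_H\bfI\preceq-\nabla_{\bfx_j}\bfv_j(\bfx)\preceq H_v\bfI .
\end{equation}
This already controls the acceptance rate, however large the gradient may be.

\begin{prop}[Block acceptance]
\label{prop:accept}
Under Assumptions \ref{aspt:sparse}--\ref{aspt:concave}, if $\tau\le\lambda_H/H_v^2$, then for every block and every state $\bfx$,
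\[
\E\,\alpha(\bfx)\ge1-\frac{qH_v^2}{2\lambda_H}\,\tau .
\]
\end{prop}

\subsection{Convergence rate}
\begin{thm}
\label{thm:main}
Let Assumptions \ref{aspt:sparse}--\ref{aspt:concave} hold, together with one of the following:
\begin{enumerate}[(a)]
\item there is a constant $M_v$ with $\|\bfv_j(\bfx)\|\le M_v$ for all $j$ and $\bfx$;
\item the matrix $\bfH$ does not depend on $\bfx$.
\end{enumerate}
For every $\delta>0$ there is a $\tau_0>0$, depending only on $\delta,q,S,H_v$ and $\lambda_H$, with the following property. If $\tau<\tau_0$, then for any joint law of $(\bfx^0,\bfz^0)$, two MALA-within-Gibbs chains driven by the same random numbers satisfy, for all $k\ge0$,
\begin{equation}
\label{eq:main}
\sum_{i=1}^m\bigl(\E\|\bfx_i^k-\bfz_i^k\|\bigr)^2
\le\bigl(1-(1-\delta)\lambda_H\tau\bigr)^{2k}
\sum_{i=1}^m\bigl(\E\|\bfx_i^0-\bfz_i^0\|\bigr)^2 .
\end{equation}
\end{thm}

Case (a) is Theorem 3.6 of \cite{TMM20}, and no target falls under it. The content is in case (b). It includes the block-wise log-concave Gaussians with sparse precision matrix that illustrate the theory in \cite[Section 3.2]{TMM20}.

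Assumption~\ref{aspt:concave} gives
$\bfu^T\nabla^2\log\pi\,\bfu\le\sum_{i,j}H_{j,i}\|\bfu_i\|\|\bfu_j\|\le-\lambda_H\|\bfu\|^2$,
so the target has a finite mean. If $\bfz^0$ is drawn from the target, then so is every $\bfz^k$. Thus \eqref{eq:main} gives geometric convergence to the target from any initial law with a finite mean.

\section{Discussion of earlier work}
\label{sec:literature}
The closest work is \cite{TMM20}, from which we take the statement, the coupling, and the idea of following the vector of block distances. That proof differentiates the acceptance ratio in the state and in $\sqrt\tau$, integrates both derivatives, and combines four accept/reject cases. It then moves every Hessian back to the start of the sweep, analyzes the accept/reject cases a second time, and ends with a Neumann series and a product of random matrices. Here Lemma~\ref{lem:reject} replaces the first group of steps, and one substitution in a linear inequality replaces the second. Part of the second saving comes from $\bfH$ being constant; Section~\ref{sec:example} shows that the extra work does not succeed in handling a varying $\bfH$. Flock, Liu, Dong and Tong \cite{FLDT24} state a version of \eqref{eq:main} for image deblurring, under a dominance condition with a constant matrix, and refer to \cite{TMM20} for the argument.

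Treating MALA as an Euler scheme with rare corrections is a familiar approach; see Bou-Rabee and Vanden-Eijnden \cite{BV10}. Eberle \cite{E14} used the same coupling to prove Wasserstein contraction of semi-implicit MALA on balls, by bounding the function $G$ and its dependence on the state. Our lemma follows that plan, with bounds that hold on the whole space. The acceptance of inward moves far from the mode underlies drift conditions for MALA, from Roberts and Tweedie \cite{RT96} to \cite[Lemma C.7]{DAIS}. A state-independent acceptance bound under strong log-concavity is due to Liu and Tong \cite[Lemma 4.4]{LT26}, and Proposition~\ref{prop:accept} should be seen as a variant of it. The further fact needed here is that the rejected move is Lipschitz in mean, uniformly in the state.

The passage from one block to a sweep is an argument of Dobrushin type. For spin systems, Hayes \cite{H06} and Dyer, Goldberg and Jerrum \cite{DGJ09} derived rapid mixing from the spectral norm of an influence matrix. By a different method, Kwon, Jones and Qin \cite{KJQ26} bound the spectral gap of deterministic-scan MALA-within-Gibbs for Gaussian targets. Their bounds lose polynomial factors in the number of blocks.

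\section{An example with a state-dependent matrix}
\label{sec:example}
One may ask whether Assumptions \ref{aspt:sparse}--\ref{aspt:concave} suffice without (a) or (b). They do not, even for two scalar blocks. Let $\phi$ be the $C^2$ function with $\phi(s)=0$ for $s\le0$ and $\phi''(s)=8\min\{s,1\}$ for $s\ge0$. Set
\begin{equation}
\label{eq:example}
\log\pi(\bfx)=-\tfrac12(x_1^2+x_2^2)-\phi(x_1-x_2),\qquad
\bfH(\bfx)=-\bfI-\phi''(x_1-x_2)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\end{equation}
Here $\bfH$ is the Hessian of $\log\pi$, and its off-diagonal entries are nonnegative. The three assumptions hold with $q=1$, $S=2$, $H_v=12$ and $\lambda_H=1$.

\begin{prop}
\label{prop:example}
For the target \eqref{eq:example}, consider either initial condition:
\begin{enumerate}[(i)]
\item $\bfx^0=-(3/\tau,3/\tau)$ and $\bfz^0=\bfx^0-(2,1)$;
\item $(\bfx^0,\bfz^0)$ equals $((0,0),(-4,0))$ or $((3,2),(3,0))$, each with probability $1/2$.
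\end{enumerate}
The left side of \eqref{eq:main} equals $5$ at $k=0$. At $k=1$ it is at least $5+6\tau+o(\tau)$ as $\tau\to0$, however the transitions are coupled.
\end{prop}

In (i), the first update moves so far that the second sees a different Hessian. In (ii), the initial states stay bounded, so large gradients play no part. Case (ii) also locates a gap in the last display of the proof in \cite{TMM20}. That display passes from $\|\bfA\|\le\rho$ to $\|\E\bfA D\|\le\rho\|\E D\|$, for a random matrix $\bfA$ and the random vector $D$ of block distances. The inference can fail when $\bfA$ and $D$ are dependent, as they are in (ii).

\section{Conclusion}
The dimension independent rate of MALA-within-Gibbs is inherited from the Euler scheme, because rejections change the one-block estimate only at order $\tau^{3/2}$. Concavity within each block provides the control for which a bounded gradient was previously assumed. Using it shortens the proof and gives a theorem that applies to actual targets. For a state-dependent $\bfH$, inequality \eqref{eq:main} can fail. Our example does not exclude weaker bounds in that setting, such as bounds with a constant prefactor.

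\appendix
\section{Proofs}
Section~\ref{sec:reject} estimates the rejected move in one block, and Section~\ref{sec:contract} deduces Theorem~\ref{thm:main}. Section~\ref{sec:exproof} verifies the example and is not needed for the theorem. The letter $M$ denotes positive constants that depend only on $q$, $H_v$ and $\lambda_H$.

The Hessian is symmetric, so we may delete $i$ from $\calI_j$ whenever $j\notin\calI_i$. We therefore assume that $i\in\calI_j$ if and only if $j\in\calI_i$. Throughout, $\tau\le\lambda_H/H_v^2$, which by \eqref{eq:diag} implies $\tau H_v\le1$.

\subsection{Rejected moves (proof of Proposition~\ref{prop:accept})}
\label{sec:reject}
Fix a block $j$. Its value after the update is
\begin{equation}
\label{eq:split}
\bfF(\bfx)=\bfx_j+\tau\bfv_j(\bfx)+\bfw-\bfR(\bfx),\qquad
\bfR(\bfx)=\bfh(\bfx)\,\mathbf 1_{\{U>\alpha(\bfx)\}} .
\end{equation}
Write $\bfJ=-\nabla_{\bfx_j}\bfv_j$ and $\bfx(s)=\bfx+s(\tilde\bfx-\bfx)$, and define the following functions of $\bfx$:
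\[
\bfA=\int_0^1\bfJ(\bfx(s))\,ds,\qquad
\bfB=\int_0^1s\,\bfJ(\bfx(s))\,ds,\qquad
\bfQ=\bfB-\frac\tau4\bfA^2 .
\]
By \eqref{eq:diag}, $\|\bfA\|\le H_v$ and $\frac14\lambda_H\bfI\preceq\bfQ\preceq\frac12H_v\bfI$. With $\tilde\bfv=\bfv_j(\tilde\bfx)=\bfv_j(\bfx)-\bfA\bfh$, we have
\begin{align*}
\log\pi(\bfx)-\log\pi(\tilde\bfx)&=-\bfh^T\tilde\bfv-\bfh^T\bfB\bfh,\\
\|\bfh+\tau\tilde\bfv\|^2&=4\tau\,\bfh^T\tilde\bfv+\|\bfw+\tau\bfA\bfh\|^2 .
\end{align*}
The first line is Taylor's formula at $\tilde\bfx$, and the second uses $\bfh-\tau\tilde\bfv=\bfw+\tau\bfA\bfh$. In \eqref{eq:G} the terms $\bfh^T\tilde\bfv$ cancel, leaving
\begin{equation}
\label{eq:key}
G=\tfrac12\bfw^T\bfA\bfh-\bfh^T\bfQ\bfh
\le\tfrac12H_v\|\bfw\|\|\bfh\|-\tfrac14\lambda_H\|\bfh\|^2 .
\end{equation}
We read off two facts, the first by maximizing over $\|\bfh\|$ and using $1-\alpha\le\max\{G,0\}$:
\begin{equation}
\label{eq:short}
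1-\alpha\le\frac{H_v^2}{4\lambda_H}\|\bfw\|^2,
\qquad\text{and}\qquad
\alpha<1\ \Longrightarrow\ \|\bfh\|\le\frac{2H_v}{\lambda_H}\|\bfw\| .
\end{equation}
Since $\E\|\bfw\|^2\le2q\tau$, the first proves Proposition~\ref{prop:accept}. The second says that only short moves can be rejected.

\begin{lem}
\label{lem:reject}
Let Assumptions \ref{aspt:sparse}--\ref{aspt:concave} hold and $\tau\le\min\{1,\lambda_H/H_v^2\}$. For any two states $\bfx,\bfz$ updated with the same $(\xi,U)$,
\[
\E\|\bfR(\bfx)-\bfR(\bfz)\|\le M\tau^{3/2}d(\bfx,\bfz),
\qquad d(\bfx,\bfz):=\sum_{i\in\calI_j}\|\bfx_i-\bfz_i\| .
\]
\end{lem}

\begin{proof}
Fix $\xi$, and put $d=d(\bfx,\bfz)$ and $r=\sqrt\tau(1+\|\xi\|)$. Then $\|\bfw\|\le\sqrt2\,r$ and $\tau\le r$. Both $\bfv_j$ and $\bfJ$ depend only on the blocks in $\calI_j$, so they are $H_v$-Lipschitz with respect to $d(\cdot,\cdot)$. In particular $d(\bfx(s),\bfz(s))\le(1+\tau H_v)d\le2d$, and
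\begin{equation}
\label{eq:lip}
\|\bfh(\bfx)-\bfh(\bfz)\|\le H_vrd,\qquad
\|\bfA(\bfx)-\bfA(\bfz)\|\le2H_vd,\qquad
\|\bfQ(\bfx)-\bfQ(\bfz)\|\le2H_vd .
\end{equation}

By symmetry, assume $\alpha(\bfx)\le\alpha(\bfz)$. Assume also $\alpha(\bfx)<1$, since otherwise $\bfR(\bfx)=\bfR(\bfz)=\mathbf 0$. Then \eqref{eq:short} gives $\|\bfh(\bfx)\|\le Mr$. We claim that
\begin{equation}
\label{eq:alpha}
\alpha(\bfz)-\alpha(\bfx)\le Mr^2d .
\end{equation}
For $d\ge1$ this follows from $1-\alpha(\bfx)\le Mr^2$. For $d<1$, \eqref{eq:lip} gives $\|\bfh(\bfz)\|\le Mr$ as well. At both states, each of the two terms of $G$ in \eqref{eq:key} is then a product of a matrix of norm at most $H_v$ and two vectors of norm at most $Mr$. Changing one factor at a time and using \eqref{eq:lip}, we get $|G(\bfx)-G(\bfz)|\le Mr^2d$. This proves \eqref{eq:alpha}, because $t\mapsto\min\{1,e^{-t}\}$ is $1$-Lipschitz.

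Averaging over $U$ now gives
\[
\E_U\|\bfR(\bfx)-\bfR(\bfz)\|
=\bigl(\alpha(\bfz)-\alpha(\bfx)\bigr)\|\bfh(\bfx)\|
+\bigl(1-\alpha(\bfz)\bigr)\|\bfh(\bfx)-\bfh(\bfz)\|
\le Mr^3d .
\]
Finally, $\E r^3\le M\tau^{3/2}$.
\end{proof}

\subsection{Contraction over a sweep (proof of Theorem~\ref{thm:main})}
\label{sec:contract}
\begin{proof}[Case (a)]
Move block $j$ along a line with unit direction $\bfe$. By \eqref{eq:diag}, $\bfe^T\bfv_j$ has derivative at most $-\lambda_H$ along the whole line, so it is unbounded. Hence no target satisfies the hypotheses.
\end{proof}

Allowing $\pi$ to vanish would not change this. If $\nabla\log\pi$ is bounded on $\{\pi>0\}$, a continuous $\pi$ cannot reach zero along a segment that starts in that set.

\begin{proof}[Case (b)]
It suffices to treat $\delta<1$ and a finite right side in \eqref{eq:main}. With $M$ from Lemma~\ref{lem:reject}, let
\[
\tau<\tau_0:=\min\Bigl\{1,\ \frac{\delta\lambda_H}{4H_v^2},\
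\Bigl(\frac{\delta\lambda_H}{2MS}\Bigr)^2\Bigr\},
\qquad \mu:=\Bigl(1-\frac\delta2\Bigr)\lambda_H .
\]

\textbf{First step: one block.}
The derivative of $\bfx_j+\tau\bfv_j(\bfx)$ in $\bfx_j$ is symmetric and lies between $\mathbf 0$ and $(1+\tau H_{j,j})\bfI$. Its derivative in $\bfx_i$, for $i\ne j$, has norm at most $\tau H_{j,i}$. So \eqref{eq:split} and Lemma~\ref{lem:reject} give
\begin{equation}
\label{eq:block}
\E\|\bfF(\bfx)-\bfF(\bfz)\|\le\|\bfx_j-\bfz_j\|+\tau\sum_iK_{j,i}\|\bfx_i-\bfz_i\|,
\qquad K_{j,i}:=H_{j,i}+M\sqrt\tau\,\mathbf 1_{\{i\in\calI_j\}} .
\end{equation}
The symmetric matrix $\bfK-\bfH$ has absolute row sums at most $MS\sqrt\tau\le\delta\lambda_H/2$, so $\lambda_{\max}(\bfK)\le-\mu$. Both $\bfI+\tau\bfK$ and $\bfN:=\bfK+H_v\bfI$ are symmetric with nonnegative entries. The norm of such a matrix is its largest eigenvalue, as one sees by taking absolute values of the coordinates in its quadratic form. Therefore
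\begin{equation}
\label{eq:norms}
\|\bfI+\tau\bfK\|\le1-\mu\tau,\qquad\|\bfN\|\le H_v .
\end{equation}

\textbf{Second step: one sweep.}
Let $a_i=\E\|\bfx_i^k-\bfz_i^k\|$ and $b_i=\E\|\bfx_i^{k+1}-\bfz_i^{k+1}\|$. When block $j$ is updated, exactly the blocks $i<j$ hold their new values. Apply \eqref{eq:block} conditionally on the two states at that moment and take expectations. By induction all terms are finite, and
\[
b_j\le a_j+\tau\sum_{i<j}K_{j,i}b_i+\tau\sum_{i\ge j}K_{j,i}a_i
=\bigl[(\bfI+\tau\bfK)\bfa\bigr]_j+\tau\sum_{i<j}N_{j,i}(b_i-a_i).
\]
Since $\bfK\le\bfN$ and $\bfN\ge\mathbf 0$, the first form gives $\bfb-\bfa\le\tau\bfN(\bfa+\bfb)$. Substituting this into the second form yields
\[
\mathbf 0\le\bfb\le(\bfI+\tau\bfK)\bfa+\tau^2\bfN^2(\bfa+\bfb).
\]
Put $\varepsilon=\delta\lambda_H\tau/4$, so that $\tau^2H_v^2\le\varepsilon<1$. By \eqref{eq:norms},
\[
\|\bfb\|\le(1-\mu\tau)\|\bfa\|+\varepsilon\bigl(\|\bfa\|+\|\bfb\|\bigr).
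\]
As $2\varepsilon\le\mu\tau$, this implies first $\|\bfb\|\le\|\bfa\|$, and then
\[
\|\bfb\|\le(1-\mu\tau+2\varepsilon)\|\bfa\|=\bigl(1-(1-\delta)\lambda_H\tau\bigr)\|\bfa\| .
\]
Iterating over $k$ and squaring proves \eqref{eq:main}.
\end{proof}

\subsection{The example (proof of Proposition~\ref{prop:example})}
\label{sec:exproof}
\begin{proof}
In both cases $\bfx^0-\bfz^0$ has nonnegative entries and mean $(2,1)$, which gives the value $5$. At $k=1$, the left side of \eqref{eq:main} is at least $\|\E\bfx^1-\E\bfz^1\|^2$. This lower bound does not depend on the coupling, so we may compute it with shared random numbers.

Let $\bfx',\bfz'$ be the states after the first block is updated. In both cases $\E\|\bfx'-\bfz'\|$ stays bounded as $\tau\to0$. By \eqref{eq:split} and Lemma~\ref{lem:reject},
\[
\E\bfx^1-\E\bfz^1=(2,1)+\tau\bfu+O(\tau^{3/2}),\qquad
\bfu=\E\bigl(v_1(\bfx^0)-v_1(\bfz^0),\ v_2(\bfx')-v_2(\bfz')\bigr).
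\]
Here $v_1=-x_1-\phi'(x_1-x_2)$ and $v_2=-x_2+\phi'(x_1-x_2)$, and $\phi'$ is Lipschitz.

In case (i), $u_1=-2$. The two proposed moves in the first block are $3+w$ and $3+2\tau+w$, where $w=\sqrt{2\tau}\,\xi$. By Proposition~\ref{prop:accept}, both are accepted with probability tending to one. Hence $x_1'-x_2'\to3$ and $z_1'-z_2'\to2$ in $L^1$, and $u_2\to-1+\phi'(3)-\phi'(2)=7$.

In case (ii), $(\bfx',\bfz')\to(\bfx^0,\bfz^0)$ in $L^1$. Hence $\bfu\to\frac12(-4,0)+\frac12(16,-18)=(6,-9)$.

In both cases $2u_1+u_2\to3$, so $\|\E\bfx^1-\E\bfz^1\|^2=5+6\tau+o(\tau)$.
\end{proof}

\end{document}
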